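\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assu}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\bbr}{\mathbb{R}}
\newcommand{\bbz}{\mathbb{Z}}
\newcommand{\bbe}{\mathbb{E}}
\newcommand{\bbp}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\s}{\mathcal{S}}
\newcommand{\Pt}{\mathcal{P}_3}
\newcommand{\e}{\epsilon}
\newcommand{\vv}{\vartheta}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title{\bf A Three-Point Theorem for Misspecified Posteriors and Bayesian Distributionally Robust Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

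\noindent
{\bf Abstract.} Bayesian distributionally robust optimization (Bayesian-DRO) averages a worst-case cost over the posterior of a possibly misspecified model. Shapiro, Zhou and Lin proved that the posterior concentrates on the set $\Theta^*$ of Kullback--Leibler minimizers, and that the optimization problems converge if $\Theta^*$ is a single point. We sharpen the first result and remove the restriction from the second. Under assumptions weaker than theirs, almost surely every limit point of the posterior is supported on densities from one exponential family with at most two parameters. If the log-densities of the minimizers are in general position, every limit point is therefore supported on at most three points, even when $\Theta^*$ is a continuum. Under regularity and nondegeneracy conditions, the limit points are exactly the mixtures of at most three points of $\Theta^*$, and an integral test determines how fast the remaining mass decays. This identifies all limit points of the Bayesian-DRO objective functions and optimal values, and gives a necessary and sufficient condition for almost sure convergence of the values.

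\section{Introduction}

The starting point of this paper is the stochastic program
\begin{equation}
\min_{x\in\X}\bbe_{Q_*}[G(x,\xi)],
\end{equation}
with feasible set $\X\subset\bbr^n$, cost $G$, and a random vector $\xi\in\Xi$ whose distribution $Q_*$ is known only through a sample $\xi_1,\dots,\xi_N$. Given densities $f(\cdot|\theta)$, $\theta\in\Theta\subset\bbr^k$, and a prior $\Pi_0$, the posterior is
\begin{equation}
\Pi_N(d\theta)\propto\prod_{i=1}^N f(\xi_i|\theta)\,\Pi_0(d\theta).
\end{equation}
Because the model may be wrong, Shapiro, Zhou and Lin \cite{SZL} surround each $f(\cdot|\theta)$ by an ambiguity set $\mathfrak M^\theta$ and solve the Bayesian-DRO problem
\begin{equation}\label{bdro}
\min_{x\in\X}\int_\Theta H(x,\theta)\,\Pi_N(d\theta),\qquad
H(x,\theta):=\sup_{Q\in\mathfrak M^\theta}\bbe_Q[G(x,\xi)].
\end{equation}
Their consistency theorem \cite[Theorem 3.1]{SZL} says that, with probability one (w.p.1), $\Pi_N$ concentrates on the set $\Theta^*$ of parameters closest to $Q_*$ in Kullback--Leibler (KL) divergence. If $\Theta^*=\{\theta^*\}$, the objective of \eqref{bdro} converges uniformly to $H(\cdot,\theta^*)$ \cite[Theorem 3.2]{SZL}. Correctly specified models were treated earlier in \cite{WZZ}.

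A misspecified model can have many best-fitting distributions. This happens whenever $Q_*$ and the model share a symmetry that a best fit does not have. The posterior may then oscillate forever, as Berk \cite{Berk} observed (see also \cite{DF}). General results on misspecification (e.g., \cite{Berk,KV,Shalizi,FLS}) bound the posterior mass away from the best fits, and leave open which measures on $\Theta^*$ occur as limits.

More is known under additional structure. For finitely many equally wrong models, limit theorems in distribution show that the posterior typically favors a single, random model \cite{YZ,HM}. The corresponding expansion of the marginal likelihood is in \cite{NW}. For real analytic models, Jin \cite{Jin} recently used local learning coefficients to reduce $\Theta^*$ to a deterministic subset. His main results concern minimizers that share one distribution, with an extension to several distributions in a supplement.

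In this paper we describe the almost sure limit points themselves, for finite or infinite $\Theta^*$. Theorem \ref{th-upper} strengthens the conclusion of \cite[Theorem 3.1]{SZL} under weaker assumptions: no limit point has four parameters with affinely independent log-densities in its support. In general position this means that every limit point lies in
\[
\Pt:=\{\text{probability measures supported on at most three points of }\Theta^*\}.
\]
Under two further assumptions, Theorem \ref{th-exact} shows that the set of limit points equals $\Pt$, and Theorem \ref{th-rate} gives the exact rate. For instance, if $|\Theta^*|\ge4$, the mass outside the best three small balls is eventually at most $\exp\{-\sqrt N/(\ln N)^a\}$ if and only if $a>1$. Theorem \ref{th-opt} transfers these results to \eqref{bdro}. Its optimal value converges w.p.1 if and only if the problems $\min_xH(x,\theta)$, $\theta\in\Theta^*$, have equal values and every three of them have a common solution.

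The number three comes from P\'olya's theorem. The log-likelihood ratios of $m+1$ tied parameters form a centered random walk in $\bbr^m$, and such a walk is transient for $m\ge3$. For finite $\Theta$ our theorems reduce to classical facts \cite{CF,DE}. The same mechanism determines the limit points of Gibbs measures in certain disordered mean-field models \cite{Kulske,KK}. For a continuous parameter, however, the logarithmic posterior odds of small balls are not a random walk, and our assumptions provide no Laplace expansion that reduces them to one. The main step is to prove matching upper and lower small-ball estimates for these odds directly.

Section \ref{sec-form} fixes the terminology and Section \ref{sec-an} contains the results and proofs. Examples follow in Section \ref{sec-ex}, and open questions in Section \ref{sec-con}.

\section{Bayesian-DRO with several best-fitting models}\label{sec-form}

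\subsection{Mixtures of problems}

For a probability measure $\mu$ on $\Theta$ write
\[
H(x,\mu):=\int_\Theta H(x,\theta)\mu(d\theta),\qquad
\vv(\mu):=\min_{x\in\X}H(x,\mu),\qquad
\s(\mu):=\argmin_{x\in\X}H(x,\mu).
\]
Problem \eqref{bdro} has optimal value $\vv_N:=\vv(\Pi_N)$ and solution set $\s_N:=\s(\Pi_N)$. We use the ambiguity sets only through continuity of $H$, which is discussed for KL balls in \cite[Section 3.2]{SZL}. The risk-neutral problem, in which $\mathfrak M^\theta$ contains only $f(\cdot|\theta)$, is included.

\subsection{General position}

Call $\theta_0,\dots,\theta_m\in\Theta$ {\em log-independent} if no nontrivial linear combination of
\[
\ln f(\xi|\theta_j)-\ln f(\xi|\theta_0),\qquad j=1,\dots,m,
\]
is $Q_*$-almost surely constant. A set contains no four log-independent points exactly when there are functions $T_0,T_1,T_2$ such that each of its points $\theta$ satisfies, for some coefficients $b_i(\theta)$,
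\begin{equation}\label{expfam}
\ln f(\xi|\theta)=T_0(\xi)+b_0(\theta)+b_1(\theta)T_1(\xi)+b_2(\theta)T_2(\xi),\qquad Q_*\text{-a.s.}
\end{equation}
That is, its densities belong to an exponential family with at most two parameters.

We say that $\Theta^*$ is in {\em general position} if any four distinct points of it are log-independent. This is a condition on log-densities, and it can hold for a scalar parameter. It is vacuous if $|\Theta^*|\le3$.

\section{Analysis}\label{sec-an}

Throughout, $\xi_1,\xi_2,\dots$ are i.i.d.\ with distribution $Q_*$, and $\F_N:=\sigma(\xi_1,\dots,\xi_N)$. A limit point of $\Pi_N$ is a weak limit along a subsequence, which may depend on the data. We write $B(\theta,r)$ for an open ball in $\Theta$ and $\|u\|$ for the supremum norm on $C(\Theta)$. On $\bbr^m$, $|\cdot|$ is the maximum norm and $|\cdot|_1$ the sum norm. The positive constants $c,C$ are nonrandom, do not depend on the sample size, and may change from line to line.

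\subsection{Limit points of Bayesian posterior distributions}

\begin{assu}\label{as1}
{\rm (i)} $\Theta$ is compact and is the support of $\Pi_0$.
{\rm (ii)} For every $\xi\in\Xi$, $f(\xi|\cdot)$ is positive and continuous.
{\rm (iii)} $\sup_{\theta,\theta'\in\Theta}|\ln f(\xi|\theta)-\ln f(\xi|\theta')|$ is $Q_*$-integrable.
\end{assu}

These conditions follow from \cite[Assumption 3.1]{SZL}. Define $\Theta^*$ as the set of maximizers of the continuous function $\theta\mapsto\bbe_{Q_*}[\ln f(\xi|\theta)-\ln f(\xi|\theta')]$. It is nonempty, compact and independent of $\theta'$, and it is the set of KL minimizers whenever the divergences are finite. Fix $\theta^*\in\Theta^*$ and put
\[
\ell_i(\theta):=\ln\frac{f(\xi_i|\theta)}{f(\xi_i|\theta^*)},\qquad
\psi:=\bbe[\ell_1],\qquad L_N:=\sum_{i=1}^N\ell_i,\qquad W_N:=L_N-N\psi.
\]
The $\ell_i$ are i.i.d.\ elements of $C(\Theta)$. Also $\psi\le0$ and $\Theta^*=\{\psi=0\}$. For $u\in C(\Theta)$ let
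\[
I_B(u):=\int_Be^u\,d\Pi_0,\qquad \Pi[u](B):=I_B(u)/I_\Theta(u),
\]
so that $\Pi_N=\Pi[L_N]$.

We first recall the known concentration property \cite{Berk,SZL}. For every open $U\supset\Theta^*$ there is $c>0$ such that
\begin{equation}\label{berk}
\Pi_N(\Theta\setminus U)\le e^{-cN}\quad\text{w.p.1 for $N$ large enough.}
\end{equation}
Indeed, choose $c$ with $\psi\le-4c$ outside $U$. By the uniform law of large numbers, eventually $\|W_N\|\le cN/2$, and then $\Pi_N(\Theta\setminus U)\le e^{-2cN}/\Pi_0\{\psi>-c\}$.

Now fix log-independent points $\theta_0,\dots,\theta_m$, $m\ge1$. For $r>0$ let $B_j:=B(\theta_j,r)$ and define
\begin{gather*}
\Phi_r(u):=\big(\ln I_{B_j}(u)-\ln I_{B_0}(u)\big)_{j=1}^m,\qquad
\Lambda u:=\big(u(\theta_j)-u(\theta_0)\big)_{j=1}^m,\\
\omega_r(u):=\max_{0\le j\le m}\,\sup_{\theta\in B_j}|u(\theta)-u(\theta_j)|.
\end{gather*}
Thus $\Phi_r(L_N)$ is the vector of logarithmic posterior odds of the balls. Since $\ln I_B(u+w)-\ln I_B(u)$ lies between the infimum and the supremum of $w$ on $B$,
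\begin{equation}\label{basic}
\begin{gathered}
|\Phi_r(u+w)-\Phi_r(u)|\le2\|w\|,\qquad \Pi[u+w](B)\le e^{2\|w\|}\Pi[u](B),\\
|\Phi_r(u+w)-\Phi_r(u)-\Lambda w|\le2\omega_r(w).
\end{gathered}
\end{equation}

The following construction represents $L_N$ as a randomly chosen point of a grid in $C(\Theta)$ along which $\Phi_r$ is close to an invertible affine map. Let $P$ be the law of $\ell_1$. By log-independence, the image of its support under $\Lambda$ lies in no affine hyperplane. Hence the support contains $u_0,\dots,u_m$ such that, with $v_j:=u_j-u_0$, the matrix $A:=[\Lambda v_1,\dots,\Lambda v_m]$ is invertible. Choose $\sigma>0$ with $|Ay|\ge\sigma|y|_1$ for all $y\in\bbr^m$, and set
\[
\delta:=\sigma/12,\qquad D:=\max_j\|v_j\|+2\delta.
\]
Choose $r_0>0$ such that $\omega_{r_0}(v_j)\le\delta$ for $j=1,\dots,m$.

Let $P_j$ be $P$ conditioned on the set $\{u:\|u-u_j\|<\delta\}$, which has positive probability. For small enough $\alpha>0$ there is a probability measure $P'$ such that
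\begin{equation}\label{split}
P=\alpha\sum_{j=1}^m\frac{P_0+P_j}{2}+(1-m\alpha)P'.
\end{equation}
Let $(n_0,\dots,n_m)$ be multinomial with $N$ trials and probabilities $(1-m\alpha,\alpha,\dots,\alpha)$. Given these counts, draw the following independently:
\begin{itemize}
\item a sum $\zeta_0$ of $n_0$ independent elements with law $P'$;
\item elements $\zeta_{ji}\sim P_0$ and $\zeta'_{ji}\sim P_j$, for $1\le j\le m$ and $1\le i\le n_j$;
\item binomial variables $Y_j$ with parameters $(n_j,1/2)$, for $1\le j\le m$.
\end{itemize}
For $y$ in the box $\Gamma:=\prod_{j=1}^m\{0,\dots,n_j\}$ define
\[
L(y):=\zeta_0+\sum_{j=1}^m\Big(\sum_{i\le y_j}\zeta'_{ji}+\sum_{y_j<i\le n_j}\zeta_{ji}\Big).
\]
Sampling each $\ell_i$ from the mixture \eqref{split} shows that $L(Y)$ has the law of $L_N$. Let $\mathcal G$ be the sigma algebra generated by the counts and by all the elements $\zeta_0,\zeta_{ji},\zeta'_{ji}$. Given $\mathcal G$, the map $y\mapsto L(y)$ is fixed and the $Y_j$ are independent binomials.

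Increasing $y_j$ by one adds to $L(y)$ a function within $2\delta$ of $v_j$. By \eqref{basic}, for $r\le r_0$ and any $u\in C(\Theta)$, the resulting change of $\Phi_r(u+L(y))$ differs from $\Lambda v_j$ by at most $4\delta+2\delta=\sigma/2$. Summing along a shortest lattice path between $y,y'\in\Gamma$ gives
\begin{gather}
\|L(y')-L(y)\|\le D|y'-y|_1,\label{lip}\\
\big|\Phi_r(u+L(y'))-\Phi_r(u+L(y))-A(y'-y)\big|\le\tfrac\sigma2|y'-y|_1,\label{affine}
\end{gather}
and consequently
\begin{equation}\label{expand}
\big|\Phi_r(u+L(y'))-\Phi_r(u+L(y))\big|\ge\tfrac\sigma2|y'-y|_1.
\end{equation}

\begin{lemma}\label{lem-up}
Let Assumption \ref{as1} hold and let $\theta_0,\dots,\theta_m$ be log-independent. There is a constant $C$ such that for all $r\in(0,r_0]$, $u\in C(\Theta)$, $t\ge1$ and $N\ge1$,
\begin{equation}
\bbp\{|\Phi_r(u+L_N)|\le t\}\le C\big(t/\sqrt N\big)^m.
\end{equation}
\end{lemma}

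\begin{proof}
By \eqref{expand}, the set $\{y\in\Gamma:|\Phi_r(u+L(y))|\le t\}$ has diameter at most $4t/\sigma$, so it has at most $(1+4t/\sigma)^m$ elements. If $n_j\ge\alpha N/2$ for all $j\ge1$, then for every $y$
\[
\bbp\{Y=y\,|\,\mathcal G\}\le\prod_{j=1}^mn_j^{-1/2}\le(\alpha N/2)^{-m/2}.
\]
By Chernoff's bound, this condition on the counts fails with probability at most $me^{-\alpha N/8}\le CN^{-m/2}$.
\end{proof}

Since $u$ is arbitrary, the lemma also gives
\begin{equation}\label{cond}
\bbp\{|\Phi_r(L_M)|\le t\,|\,\F_N\}\le Ct^m(M-N)^{-m/2},\qquad 0\le N<M.
\end{equation}
We measure how far the posterior is from a mixture of $m$ minimizers by
\begin{equation}
R_N^m(r):=\inf_{\tau_1,\dots,\tau_m\in\Theta^*}\Pi_N\Big(\Theta\setminus\bigcup_{j=1}^mB(\tau_j,r)\Big).
\end{equation}

\begin{lemma}\label{lem-cover}
Let Assumption \ref{as1} hold, let any $m+1$ distinct points of $\Theta^*$ be log-independent, and let $r>0$. There are an open set $U\supset\Theta^*$, a number $J$ and a finite family of log-independent $(m+1)$-tuples in $\Theta^*$ with the following property. For any $N$ and $t>0$, if $|\Phi_{r_0}(L_N)|>t$ for every tuple of the family (each with its own $r_0$), then
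\[
R_N^m(r)\le\Pi_N(\Theta\setminus U)+Je^{-t}.
\]
\end{lemma}

\begin{proof}
The $(m+1)$-tuples in $\Theta^*$ with pairwise distances at least $r/2$ form a compact, possibly empty, set. Cover it by finitely many products $\prod_jB(\theta_j,r_0/2)$ centered at such tuples; the centers form the family. Let $\rho>0$ be at most $r/2$ and at most each of these radii $r_0/2$. Cover $\Theta^*$ by $J$ balls of radius $\rho$ centered in $\Theta^*$, and let $U$ be their union. Call one of these balls heavy if its posterior mass is at least $e^{-t}$.

Suppose that $m+1$ heavy balls have centers at pairwise distances at least $r/2$. They are then contained in the respective balls $B(\theta_j,r_0)$ of some tuple of the family. All these balls have mass in $[e^{-t},1]$, so $|\Phi_{r_0}(L_N)|\le t$, contrary to the hypothesis. Hence a maximal set of heavy centers with pairwise distances at least $r/2$ has at most $m$ elements. The $r$-balls around them cover all heavy balls. The other balls have total mass at most $Je^{-t}$.
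\end{proof}

\begin{theorem}\label{th-upper}
Let Assumption \ref{as1} hold.
\begin{itemize}
\item[\rm(i)] W.p.1, the support of every limit point of $\Pi_N$ lies in $\Theta^*$ and contains no four log-independent points. It therefore admits a representation \eqref{expfam}.
\item[\rm(ii)] If $\Theta^*$ is in general position, then w.p.1 every limit point belongs to $\Pt$. Moreover, for $r>0$ and $0<a<1/6$, w.p.1 $R^3_N(r)\le\exp(-N^a)$ for $N$ large enough.
\item[\rm(iii)] If any two distinct points of $\Theta^*$ are log-independent, then $R_N^1(r)\to0$ in probability for every $r>0$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $0<a<1/6$, so that $\sum_NN^{3a-3/2}<\infty$. For each log-independent quadruple, Lemma \ref{lem-up} with $m=3$ and the Borel--Cantelli lemma give
\begin{equation}\label{escape}
|\Phi_{r_0}(L_N)|>2N^a\quad\text{w.p.1 for $N$ large enough.}
\end{equation}
The open sets $\prod_{j=0}^3B(\theta_j,r_0)$ cover the set of log-independent quadruples, and there is a countable subcover. Consider a sample path on which \eqref{escape} holds for each member of the subcover, and \eqref{berk} holds for each of the sets $U=\{\dist(\cdot,\Theta^*)<1/i\}$, $i\ge1$.

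Let $\Pi_N\to\mu$ along a subsequence. Then $\mu(\Theta^*)=1$ by \eqref{berk}. If the support of $\mu$ contained a log-independent quadruple, then all four balls of some member of the subcover would have positive $\mu$-measure. The balls are open, so their posterior masses would be bounded away from zero along the subsequence. This contradicts \eqref{escape} and proves (i).

The first claim of (ii) follows from (i). The second follows from \eqref{berk}, \eqref{escape} and Lemma \ref{lem-cover} with $t=2N^a$. For (iii), combine \eqref{berk} with Lemmas \ref{lem-up} and \ref{lem-cover}, taking $m=1$ and $t=N^{1/4}$.
\end{proof}

\begin{remark}
With the linear map $\Lambda$ in place of $\Phi_r$, Lemma \ref{lem-up} is a classical bound on concentration functions \cite{Esseen}. Extracting Bernoulli variables and counting along chains follows the Littlewood--Offord method \cite{Erdos}, which was applied to scalar monotone functions in \cite{AGKW}. A related scalar bound, for differences of Gaussian maxima, is in \cite{BFS}. The scalar order $N^{-1/2}$ is not summable. Theorem \ref{th-upper} needs the order $N^{-3/2}$ for a nonlinear vector, which \eqref{expand} supplies without any smoothness or second moment.
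\end{remark}

\subsection{The exact set of limit points}

To show that every element of $\Pt$ occurs, we add a regularity condition and a nondegeneracy condition.

\begin{assu}\label{as2}
{\rm (i)} There are $\gamma\in(0,1]$ and $\kappa\in L^2(Q_*)$ such that
\[
|\ln f(\xi|\theta)-\ln f(\xi|\theta')|\le\kappa(\xi)\|\theta-\theta'\|^\gamma,\qquad \xi\in\Xi,\ \theta,\theta'\in\Theta.
\]
{\rm (ii)} There are $b,c_0>0$ such that $\Pi_0(B(\theta,r))\ge c_0r^b$ for $\theta\in\Theta^*$ and $0<r\le1$.
\end{assu}

\begin{assu}\label{as3}
For every nonzero finite signed measure $\nu$ on $\Theta^*$ with $\nu(\Theta^*)=0$, the distribution of $\int\ln f(\xi|\theta)\,\nu(d\theta)$ under $Q_*$ is not concentrated on a set of the form $s+s'\bbz$ with $s,s'\in\bbr$.
\end{assu}

Assumption \ref{as2}(ii) holds with $b=k$ in the setting of \cite{SZL}, where $\Theta$ is a convex body and the prior density is bounded below. Assumption \ref{as3} implies that any distinct points of $\Theta^*$ are log-independent. If $Q_*$ has connected support and $f$ is jointly continuous, it requires only that the integrals are not constant on that support. Section \ref{sec-ex} verifies it for standard models.

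We need three consequences. First, Assumption \ref{as2}(i) gives polynomial bracketing numbers and a square integrable envelope. By the bracketing central limit theorem and maximal inequality \cite[Theorems 2.7.11, 2.5.6 and 2.14.2]{VW},
\begin{equation}\label{clt}
W_N/\sqrt N\Rightarrow\mathbb W\ \text{ in }C(\Theta),\qquad \bbe\|W_N\|\le C_0\sqrt N,
\end{equation}
where $\mathbb W$ is centered Gaussian with the covariance of $\ell_1$. Second, for $\theta\in\Theta^*$,
\begin{equation}\label{thick}
N\psi\ge-\bbe[\kappa]\ \text{ on }B(\theta,N^{-1/\gamma}),\qquad \Pi_0\big(B(\theta,N^{-1/\gamma})\big)\ge c_0N^{-b/\gamma}.
\end{equation}
Third, under Assumption \ref{as3}, for every $\eta>0$ and every $h\in C(\Theta)$ with $h(\theta^*)=0$,
\begin{equation}\label{support}
\bbp\{|\mathbb W-h|<\eta\text{ on }\Theta^*\}>0.
\end{equation}
To see this, recall that the support of a centered Gaussian measure on $C(\Theta^*)$ is a closed linear subspace \cite[Theorem 3.6.1]{Bog}. If a signed measure $\nu$ annihilates the support of the law of $\mathbb W|_{\Theta^*}$, then $\int\ell_1\,d\nu$ has variance zero. Assumption \ref{as3} then forces $\nu-\nu(\Theta^*)\delta_{\theta^*}=0$, so $\nu$ annihilates $h$. The Hahn--Banach theorem gives \eqref{support}.

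The next lemma is a converse of Lemma \ref{lem-up}. Write $V_r:=\Theta\setminus\bigcup_{j=0}^mB(\theta_j,r)$. For $m=0$ we use the conventions $\Phi_r=0$ and $r_0=1$.

\begin{lemma}\label{lem-low}
Let Assumptions \ref{as1}--\ref{as3} hold and let $\theta_0,\dots,\theta_m\in\Theta^*$ be distinct. There is $t_0\ge1$ with the following property. For each $r\in(0,r_0]$ there is $c>0$ such that, for all large $N$ and all $t\in[t_0,\sqrt N]$,
\begin{equation}\label{lower}
\bbp\Big\{|\Phi_r(L_N)|\le t,\ \Pi_N(V_r)\le e^{-r\sqrt N/2}\Big\}\ge c\big(t/\sqrt N\big)^m.
\end{equation}
\end{lemma}

\begin{proof}
Define $\eta$ by $(3+26D/\sigma)\eta=r/2$, or by $\eta=r/6$ if $m=0$.

{\em Step 1: balancing the balls on the scale $\sqrt N$.} We show that there is $p>0$ such that, for large $N$, with probability at least $p$ the function $u=L_N$ satisfies
\begin{equation}\label{rough}
|\Phi_r(u)|\le3\eta\sqrt N,\qquad \Pi[u](V_r)\le e^{-(r-3\eta)\sqrt N}.
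\end{equation}
Let $F:=\{\theta_0,\dots,\theta_m\}$, $h_0:=\dist(\theta^*,F)$ and $h:=h_0-\dist(\cdot,F)$. By compactness, the open sets
\[
\mathcal O_i:=\big\{g\in C(\Theta):\|g\|<i,\ |g-h|<\eta\text{ on }\{\psi\ge-1/i\}\big\}
\]
increase to $\{g:|g-h|<\eta\text{ on }\Theta^*\}$. By \eqref{support} and \eqref{clt}, there are $i$ and $p>0$ such that $\bbp\{W_N/\sqrt N\in\mathcal O_i\}\ge p$ for large $N$.

On this event, for $N$ above a nonrandom threshold, $L_N\le\sqrt N(h+\eta)$ on all of $\Theta$. This is immediate where $\psi\ge-1/i$, and elsewhere $L_N\le-N/i+i\sqrt N$. Using \eqref{thick} for the lower bound, we obtain for large $N$
\[
\sqrt N(h_0-2\eta)\le\ln I_{B_j}(L_N)\le\sqrt N(h_0+\eta),\qquad
I_{V_r}(L_N)\le e^{\sqrt N(h_0-r+\eta)}.
\]
These inequalities imply \eqref{rough}. For $m=0$ the proof is complete, with $t_0=1$.

{\em Step 2: finding a grid point with bounded odds.} Let $m\ge1$ and represent $L_N$ as $L(Y)$. Choose $\beta$ with $m/(4\beta^2)\le p/4$. Let $E\in\mathcal G$ be the event that $n_j\ge\alpha N/2$ for all $j\ge1$ and that there is $y^0\in\Gamma$ with $\max_j|y^0_j-n_j/2|\le\beta\sqrt N$ for which $u=L(y^0)$ satisfies \eqref{rough}. Taking $y^0=Y$ and using Step 1, Chebyshev's inequality and Chernoff's bound, we get $\bbp(E)\ge p/2$ for large $N$.

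Work on $E$. For any fixed $\beta'$ and large $N$, every lattice point $y$ with $|y-y^0|_1\le\beta'\sqrt N$ belongs to $\Gamma$. By the de Moivre--Laplace local theorem it also satisfies
\begin{equation}\label{binom}
\bbp\{Y=y\,|\,\mathcal G\}\ge cN^{-m/2}.
\end{equation}
All lattice points used below are of this kind, for one nonrandom $\beta'$.

Let $y^*$ minimize $|\Phi_r(L(y))|$ over $\Gamma$, and put $z:=\Phi_r(L(y^*))$. Then $|z|\le3\eta\sqrt N$, and \eqref{expand} gives $|y^*-y^0|_1\le12\eta\sqrt N/\sigma$. Choose $\bar y\in\bbz^m$ with $|\bar y+A^{-1}z|_1\le m$. Then $|\bar y|_1\le|z|/\sigma+m$. The entries of $A$ are at most $2D$ in absolute value, so $|z+A\bar y|\le2Dm$. Minimality and \eqref{affine} yield
\[
|z|\le|\Phi_r(L(y^*+\bar y))|\le2Dm+\tfrac12|z|+\tfrac12\sigma m.
\]
Hence $|z|\le t_0/2$, where $t_0:=1+2m(4D+\sigma)$ does not depend on $r$.

{\em Step 3: counting nearby points.} Let $s:=\min\{t/(4D),\eta\sqrt N/\sigma\}$. Since $t\le\sqrt N$, we have $s\ge ct$. There are at least $(s/m)^m$ lattice points $y$ with $|y-y^*|_1\le s$. For each of them, \eqref{basic} and \eqref{lip} give $|\Phi_r(L(y))|\le t_0/2+2Ds\le t$. Also $|y-y^0|_1\le13\eta\sqrt N/\sigma$, so
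\[
\Pi[L(y)](V_r)\le\exp\{-(r-3\eta-26D\eta/\sigma)\sqrt N\}=e^{-r\sqrt N/2}.
\]
Summing \eqref{binom} over these points and integrating over $E$ proves \eqref{lower}.
\end{proof}

We pass from probabilities to sample paths by the standard second moment method (cf.\ \cite{KS}). Let $E_N$ be events determined by $L_N$, and let $Z_K=\sum_{N\le K}w_N1_{E_N}$ with weights $w_N\ge0$. Suppose that
\begin{equation}\label{second}
\bbe[Z_K]\to\infty,\qquad \bbe[Z_K^2]\le C(\bbe[Z_K])^2\ \text{ for large }K.
\end{equation}
The Paley--Zygmund inequality gives $\bbp\{Z_K\to\infty\}\ge1/(4C)$. The event that infinitely many $E_N$ occur is invariant under finite permutations of the data. By the Hewitt--Savage law it therefore has probability one.

\begin{theorem}\label{th-exact}
Let Assumptions \ref{as1}--\ref{as3} hold.
\begin{itemize}
\item[\rm(i)] Let $\mu$ be a probability measure whose support consists of $m+1$ points of $\Theta^*$. For every sufficiently small weakly open neighborhood $\U$ of $\mu$ there are $c,C>0$ such that, for all large $N$,
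\[
cN^{-m/2}\le\bbp\{\Pi_N\in\U\}\le CN^{-m/2}.
\]
\item[\rm(ii)] W.p.1, the set of limit points of $\Pi_N$ is exactly $\Pt$.
\end{itemize}
\end{theorem}

\begin{proof}
Write $\mu=\sum_{j=0}^m\mu_j\delta_{\theta_j}$. For $m=0$, part (i) follows directly from Lemma \ref{lem-low}. Let $m\ge1$, and let $\U$ be contained in the open set of measures that give mass more than $\mu_j/2$ to $B(\theta_j,r_0)$ for every $j$. If $\Pi_M\in\U$, then $|\Phi_{r_0}(L_M)|$ is bounded by a constant. So \eqref{cond} gives
\begin{equation}\label{return}
\bbp\{\Pi_M\in\U\,|\,\F_N\}\le C(M-N)^{-m/2},\qquad0\le N<M.
\end{equation}
The case $N=0$ is the upper bound in (i).

For the lower bound, we use a fixed number of further observations to adjust the odds. Put $z^*:=(\ln(\mu_j/\mu_0))_{j=1}^m$. There is $\e\in(0,r_0]$ such that $\Pi[u]\in\U$ whenever, for some $r\le\e$,
\begin{equation}\label{target}
|\Phi_r(u)-z^*|\le\e,\qquad\Pi[u](V_r)\le\e.
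\end{equation}
Let $z_1,\dots,z_J$ be an $\e/4$-net of $\{z:|z|\le t_0\}$. The vector $\Lambda\ell_1$ has mean zero and finite second moments. By Assumption \ref{as3}, its characteristic function has modulus less than one away from the origin. Under these conditions Stone's local limit theorem \cite{Stone} states that $K^{m/2}\bbp\{\Lambda L_K\in T\}$ has a positive limit as $K\to\infty$, for every fixed cube $T$ of positive volume.

We can therefore fix $K$ such that each event $\{|z_i+\Lambda L_K-z^*|\le\e/4\}$ has positive probability. Since $L_K$ is continuous, we can next fix $r\le\e$, $\beta<\infty$ and $p>0$ such that, for every $i$, with probability at least $p$ the function $w=L_K$ satisfies
\begin{equation}\label{tune}
|z_i+\Lambda w-z^*|\le\e/4,\qquad\omega_r(w)\le\e/4,\qquad\|w\|\le\beta.
\end{equation}
Apply Lemma \ref{lem-low} at time $N-K$, with this $r$ and $t=t_0$. On the event in that lemma, take the first $i$ with $|\Phi_r(L_{N-K})-z_i|\le\e/4$. With conditional probability at least $p$, the increment $w=L_N-L_{N-K}$ satisfies \eqref{tune}. In that case \eqref{basic} gives $|\Phi_r(L_N)-z^*|\le\e$ and $\Pi_N(V_r)\le e^{2\beta-r\sqrt{N-K}/2}$, so \eqref{target} holds for large $N$. This proves (i).

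Now let $m\le2$, and put $Z_K:=\sum_{N=1}^K1\{\Pi_N\in\U\}$ and $s_K:=\sum_{N=1}^KN^{-m/2}$. Then $s_K\to\infty$, and $\bbe[Z_K]\ge cs_K$ for large $K$. By \eqref{return}, which is trivial for $m=0$, we have $\bbe[Z_K^2]\le(1+2Cs_K)\bbe[Z_K]$. So \eqref{second} holds, and w.p.1 $\Pi_N\in\U$ infinitely often.

Apply this to a countable dense subset of $\Pt$ and to a countable base of neighborhoods of each of its elements. The set of limit points is closed, so w.p.1 it contains $\Pt$. The opposite inclusion is Theorem \ref{th-upper}(ii).
\end{proof}

\subsection{Rate of concentration on three points}

The mass outside a neighborhood of $\Theta^*$ is exponentially small in $N$. The mass outside three balls obeys instead an analogue of the Dvoretzky--Erd\H os test for random walk in $\bbr^3$ \cite{DE}. The proof adapts the classical occupation time argument, using Lemmas \ref{lem-up} and \ref{lem-low} in place of random walk estimates.

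\begin{theorem}\label{th-rate}
Let Assumptions \ref{as1} and \ref{as2} hold. Let $t_N>0$ be such that, for large $N$, $t_N$ is nondecreasing and $t_N/\sqrt N$ is nonincreasing.
\begin{itemize}
\item[\rm(i)] If $\sum_Nt_NN^{-3/2}<\infty$ and $\Theta^*$ is in general position, then for every $r>0$, w.p.1 $R_N^3(r)\le e^{-t_N}$ for $N$ large enough.
\item[\rm(ii)] If $\sum_Nt_NN^{-3/2}=\infty$, Assumption \ref{as3} holds and $|\Theta^*|\ge4$, then for every sufficiently small $r>0$, w.p.1 $R_N^3(r)>e^{-t_N}$ infinitely often.
\end{itemize}
\end{theorem}

\begin{proof}
(i) We may replace $t_N$ by $\max\{t_N,N^{1/4}\}$. Fix a log-independent quadruple in $\Theta^*$, and write $\Phi=\Phi_{r_0}$ and $B_j=B(\theta_j,r_0)$. By \eqref{berk} and Lemma \ref{lem-cover}, it suffices to show that w.p.1 $|\Phi(L_M)|>2t_M$ for $M$ large enough.

Let $N$ run through the powers of two and put $t:=2t_{2N}$. By Cauchy condensation, the numbers $t/\sqrt N$ are summable. In particular $1\le t\le\sqrt N$ for large $N$. By the Borel--Cantelli lemma, it is enough to prove
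\begin{equation}\label{block}
\bbp\Big\{\min_{N\le M\le2N}|\Phi(L_M)|\le t\Big\}\le Ct/\sqrt N.
\end{equation}
Doob's inequality and \eqref{clt} give $\bbp\{\max_{M\le2N}\|W_M\|>N/t\}\le Ct/\sqrt N$. Let $\tau$ be the first $M\in[N,2N]$ with $|\Phi(L_M)|\le t$ and $\|W_M\|\le N/t$, and let $\tau=\infty$ if there is none. It remains to bound $\bbp\{\tau<\infty\}$.

On $\{\tau=M\}$, \eqref{thick} gives $I_{B_j}(L_M)\ge cN^{-b/\gamma}e^{-N/t}$. The set $\{\psi<-4/t\}$ contributes at most $e^{-3N/t}$ to this integral. Since $N/t\ge\sqrt N$, that is at most half of the integral for large $N$. Hence for every integer $0\le K\le t^2$,
\[
\tfrac12e^{-4t-\Delta}\le\frac{I_{B_j}(L_{M+K})}{I_{B_j}(L_M)}\le e^{\Delta},\qquad\Delta:=\|W_{M+K}-W_M\|.
\]
The variable $\Delta$ is independent of $\F_M$, and $\bbp\{\Delta\le2C_0t\}\ge1/2$ by \eqref{clt}. Thus for each such $K$, with conditional probability at least $1/2$ we have $|\Phi(L_{M+K})|\le(6+4C_0)t$. Summing over $M$ and $K$ and applying Lemma \ref{lem-up}, we obtain
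\[
\frac{t^2}{2}\,\bbp\{\tau<\infty\}\le\sum_{M=N}^{3N}\bbp\{|\Phi(L_M)|\le(6+4C_0)t\}\le\frac{Ct^3}{\sqrt N}.
\]
This proves \eqref{block}.

(ii) We may replace $t_N$ by $\min\{t_N,\sqrt N\}$. The series still diverges, which forces $t_N\to\infty$. Fix distinct $\theta_0,\dots,\theta_3\in\Theta^*$, and let $r\le r_0$ be at most a quarter of their smallest distance. Put
\[
E_N:=\{|\Phi_r(L_N)|\le t_N/4,\ \Pi_N(V_r)\le1/2\}.
\]
On $E_N$ one of the four balls $B(\theta_j,r)$ has mass at least $1/8$, so each has mass at least $e^{-t_N/2}/8$. A ball of radius $r$ meets at most one of them. Hence $E_N$ implies $R_N^3(r)>e^{-t_N}$ for large $N$.

For a large fixed $N_0$ define
\[
Z_K:=\sum_{N=N_0}^Kt_N^{-2}1_{E_N},\qquad s_K:=\sum_{N=N_0}^Kt_NN^{-3/2}.
\]
Lemma \ref{lem-low} gives $\bbe[Z_K]\ge cs_K\to\infty$. For $N\le M\le2N$ we have $t_N\le t_M\le\sqrt2\,t_N$, and for $M>2N$ we have $M-N\ge M/2$. So \eqref{cond} yields
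\[
\sum_{M=N}^Kt_M^{-2}\,\bbp(E_M|\F_N)\le t_N^{-2}\Big(1+\sum_{i\ge1}\min\{1,Ct_N^3i^{-3/2}\}\Big)+Cs_K\le C(1+s_K).
\]
It follows that $\bbe[Z_K^2]\le C(1+s_K)\bbe[Z_K]$. Thus \eqref{second} holds, and w.p.1 infinitely many $E_N$ occur.
\end{proof}

Taking $t_N=\sqrt N/(\ln N)^a$ with $a\ge0$ gives the threshold $a=1$ stated in the introduction.

\subsection{Consistency of Bayesian optimization problems}

Define
\[
\s^*:=\bigcup_{\mu\in\Pt}\s(\mu),\qquad
\vv_-:=\min_{\theta\in\Theta^*}\min_{x\in\X}H(x,\theta),\qquad
\vv_+:=\max_{\mu\in\Pt}\vv(\mu).
\]
If $\Theta^*$ is a singleton, part (i) below reduces to \cite[Theorem 3.2]{SZL} and the resulting convergence of solutions.

\begin{theorem}\label{th-opt}
Let Assumption \ref{as1} hold, let $\X$ be compact, and let $H$ be continuous on $\X\times\Theta$.
\begin{itemize}
\item[\rm(i)] If $\Theta^*$ is in general position, then w.p.1
\[
\min_{\mu\in\Pt}\sup_{x\in\X}|H(x,\Pi_N)-H(x,\mu)|\to0,\qquad\sup_{x\in\s_N}\dist(x,\s^*)\to0.
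\]
\end{itemize}
Suppose in addition that Assumptions \ref{as2} and \ref{as3} hold.
\begin{itemize}
\item[\rm(ii)] W.p.1, the limit points of $H(\cdot,\Pi_N)$ in $C(\X)$ are exactly the functions $H(\cdot,\mu)$, $\mu\in\Pt$, and the set of limit points of $\vv_N$ is $[\vv_-,\vv_+]$. If $\s(\mu)$ is a singleton for every $\mu\in\Pt$, then w.p.1 the set of limit points of any sequence $x_N\in\s_N$ is $\s^*$.
\item[\rm(iii)] The values $\vv_N$ converge w.p.1 if and only if the problems $\min_{x\in\X}H(x,\theta)$, $\theta\in\Theta^*$, have the same optimal value and any three of them (not necessarily distinct) have a common optimal solution. Otherwise $\vv_N$ diverges w.p.1.
\end{itemize}
\end{theorem}

\begin{proof}
Since $H$ is uniformly continuous, $\mu\mapsto H(\cdot,\mu)$ is a continuous map from the compact space of probability measures on $\Theta$ to $C(\X)$. Hence $\vv(\cdot)$ is continuous. Moreover, if $\Pi_N\to\mu$ and $x_N\to x$ along a subsequence, with $x_N\in\s_N$, then $x\in\s(\mu)$. Every subsequence of $(\Pi_N,x_N)$ has a convergent subsequence, so (i) follows from Theorem \ref{th-upper}(ii).

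In the same way, Theorem \ref{th-exact}(ii) gives (ii), with $\vv(\Pt)$ as the set of limit points of $\vv_N$. The set $\Pt$ is compact. It is also connected, since segments in $\Pt$ join each element to a point mass and join any two point masses. So $\vv(\Pt)$ is a compact interval with right endpoint $\vv_+$. For $\mu=\sum_j\mu_j\delta_{\theta_j}$ with positive weights,
\begin{equation}\label{concave}
\vv(\mu)\ge\sum_j\mu_j\vv(\delta_{\theta_j})\ge\vv_-,
\end{equation}
so the left endpoint is $\vv_-$.

The first inequality in \eqref{concave} is an equality exactly when the sets $\s(\delta_{\theta_j})$ have a common point. Therefore $\vv_+=\vv_-$ is equivalent to the condition in (iii).
\end{proof}

\begin{remark}\label{rem-prob}
In the setting of part (iii), equality of the optimal values alone implies $\vv_N\to\vv_-$ in probability, by Theorem \ref{th-upper}(iii). The condition on triples is exactly what almost sure convergence requires in addition.
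\end{remark}

\begin{remark}
If $\X$ and all $H(\cdot,\theta)$ are convex, the minimax theorem gives
\[
\vv_+=\max_{\theta_1,\theta_2,\theta_3\in\Theta^*}\ \min_{x\in\X}\ \max_{j}H(x,\theta_j).
\]
So any three of the compact convex sets $\{x\in\X:H(x,\theta)\le\vv_+\}$, $\theta\in\Theta^*$, intersect. For $n\le2$, Helly's theorem then shows that $\vv_+$ equals the worst-case value $\min_{x\in\X}\max_{\theta\in\Theta^*}H(x,\theta)$. Section \ref{sec-circ} shows that this can fail for a three-dimensional feasible set.
\end{remark}

\section{Examples}\label{sec-ex}

In this section $\Theta$ is a compact interval, the prior is uniform, and $Q_*$ has a positive density $q_*$ on $\Xi$.

\subsection{Location families}

Let $\Xi=\bbr$ and $f(\xi|\theta)=e^{g(\xi-\theta)}$ with $g$ Lipschitz. This includes the Cauchy, Student, logistic and Laplace shapes and their finite mixtures. Then Assumptions \ref{as1}--\ref{as3} hold for {\em every} $q_*$.

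Only Assumption \ref{as3} needs proof. Since $e^g$ is integrable and $g$ is Lipschitz, $g(\xi)\to-\infty$ as $|\xi|\to\infty$. If the assumption fails for some $\nu\ne0$, the continuous function $g*\nu$ is constant. The Fourier transform of $\nu$ is a nonzero entire function, so it has no zeros in some set $\{0<|s|<s_0\}$. The distributional Fourier transform of $g$ therefore vanishes there.

Take a Schwartz probability density $\varphi$ whose Fourier transform is supported in $(-s_0,s_0)$. The transform of $g*\varphi$ is supported at the origin, so $g*\varphi$ is a polynomial. Being Lipschitz, it is affine. But by Fatou's lemma it tends to $-\infty$ in both directions, a contradiction.

\subsection{Circular data}\label{sec-circ}

Let $\Xi=[0,2\pi)$ and $\Theta=[0,\pi]$, and take the wrapped Cauchy model
\[
f(\xi|\theta)=\frac{3}{2\pi(5-4\cos(\xi-\theta))},\qquad
\ln f(\xi|\theta)=\text{const}+2\sum_{j\ge1}\frac{\cos j(\xi-\theta)}{j2^j}.
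\]
If $\int\ln f(\cdot|\theta)\nu(d\theta)$ is constant and $\nu$ has total mass zero, then all Fourier coefficients of $\nu$ vanish. So Assumptions \ref{as1}--\ref{as3} hold for every $q_*$.

For uniform $q_*$ we have $\Theta^*=\Theta$, and concentration on $\Theta^*$ carries no information. By Theorem \ref{th-exact}, the limit points are exactly the mixtures of at most three point masses in $[0,\pi]$.

Next let $q_*(\xi)=(2+\cos2m\xi)/(4\pi)$ with an integer $m\ge1$. Then $\psi(\theta)$ is a positive multiple of $\cos2m\theta-1$, so $\Theta^*$ consists of the points $\theta_j=j\pi/m$, $j=0,\dots,m$. Their densities are linearly independent, by the same Fourier argument. Hence there are continuous functions $g_0,\dots,g_m$ with $\int g_i(\xi)f(\xi|\theta_j)d\xi=1\{i=j\}$. Consider the risk-neutral problem with $G(x,\xi)=\sum_ix_ig_i(\xi)$ on the unit simplex of $\bbr^{m+1}$. Here $H(x,\theta_j)=x_j$, and $\vv(\mu)=\min_j\mu(\{\theta_j\})$ for $\mu$ supported on $\Theta^*$.

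For $m=2$, $\vv_N\to0$ in probability by Remark \ref{rem-prob}, yet w.p.1 its limit points fill $[0,1/3]$. For $m=3$, $\vv_N\to0$ w.p.1, although the four problems have no common solution and the worst-case value is $1/4$.

Finally, general position cannot be dropped from Theorem \ref{th-upper}(ii). Take the von Mises model $f(\xi|\theta)\propto e^{\cos(\xi-\theta)}$, which has the form \eqref{expfam}, and uniform $q_*$. The posterior density is proportional to $\exp\langle X_N,(\cos\theta,\sin\theta)\rangle$, where $X_N=\sum_{i\le N}(\cos\xi_i,\sin\xi_i)$. This centered planar walk has bounded steps, so w.p.1 it returns to every neighborhood of the origin infinitely often \cite{CF}. The uniform prior is therefore itself a limit point.

\section{Conclusions and Future Work}\label{sec-con}

When a misspecified model has many best fits in general position, the posterior eventually divides its mass among at most three of them at a time. Under Assumptions \ref{as2} and \ref{as3} it returns to every such division, and this determines the almost sure behavior of Bayesian-DRO.

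Two questions remain open. We do not know the best exponent in Theorem \ref{th-upper}(ii) without Assumption \ref{as2}; with it, Theorem \ref{th-rate} improves $1/6$ to $1/2$. Also, when Assumption \ref{as3} fails, Theorem \ref{th-upper}(i) still restricts the limit points, but we have not determined which of the remaining measures occur.

\end{document}
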